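# Limits of Monotone Span Programs in Inferring Combinatorial Structures of Ising Models and Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Wang and Lu showed that a large vertex overlap ratio makes a family of Ising structures hard to detect in the oracle model. That model does not cover tests that solve linear equations exactly. We prove that the same ratio also limits monotone span programs, over every field. Our main theorem says that a program of moderate dimension which accepts a structure planted from such a family must also accept a sparse random graph added in its place.

For cliques of size at most $d^{1/2-\varepsilon}$, it follows that a monotone span program which accepts every graph containing the clique, and rejects $G(d,1/2)$ with constant probability, has size $d^{\Omega(\sqrt{\log d/\log\log d})}$. For high-temperature ferromagnets with coupling $\theta$, polynomial overlap ratio and $n\ge d^{\Omega(1)}$ samples, polynomial-size programs that tolerate small perturbations of the sample correlations need $n\theta^2\gtrsim\log d$, and this rate is attained. The overlap condition cannot be restricted to small overlaps: for an explicit family that meets only this restricted condition, a polynomial-size program succeeds with $n\theta^2=O(\log\log d)$.

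## 1. Introduction

Given $n$ samples from a ferromagnetic Ising model on $d$ vertices, we wish to decide whether its graph is empty or belongs to a prescribed family of structures. For dense structures, exhaustive search works at signal strengths where no efficient test is known. Jin, Wang and Lu (2020) explained this by the *vertex overlap ratio* $\zeta$, which measures how unlikely two structures are to share many vertices. They proved that a large $\zeta$ defeats all algorithms that make polynomially many queries to a statistical oracle.

Oracle and low-degree lower bounds share a known exception, which is exact linear algebra. Gaussian elimination, algebraic decoding and rank computations can solve problems that these bounds declare hard, even in the presence of noise. This leads to the question we study:

> Does a large vertex overlap ratio also rule out linear-algebraic tests?

We answer it for the standard monotone model of such tests, the monotone span program (Karchmer & Wigderson, 1993). Each pair of variables contributes linear equations, and contributes more of them as its correlation grows. The test reports a structure when the resulting system is inconsistent. The field and the equations are arbitrary.

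Our contributions are threefold.

1. **A general lower bound.** Theorem 3.1 applies to every family with a large overlap ratio, with no symmetry assumption. It gives a superpolynomial bound for planted cliques of size up to $d^{1/2-\varepsilon}$, provided that the null graph is slightly denser than the background of the planted graph (Corollary 3.2).

2. **The rate for Ising models.** Suppose that the temperature is high and that $\zeta$ and $n$ are at least a fixed power of $d$. Then polynomial-size programs that tolerate a small perturbation of their input need $n\theta^2\gtrsim\log d$ (Theorem 3.3). The correlation test attains this rate. For cliques of size at least $\log d$, exhaustive search does better (Theorem 3.4).

3. **The role of large overlaps.** For polynomial query budgets, the oracle bound needs only that overlaps beyond a large constant be rare. Under that weaker condition our lower bound is false (Theorem 3.5). So the full overlap ratio excludes algorithms that the oracle bound does not.

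**Related work.** Cao, Neykov and Liu (2022) found minimax rates for structure detection in high-temperature ferromagnets. The oracle framework comes from Feldman et al. (2017) and Fan et al. (2018). Brennan and Bresler (2020) related overlap tails to low-degree hardness for planted cliques with non-uniform locations. Algebraic counterexamples to low-degree predictions were given by Holmgren and Wein (2021), Buhai et al. (2025) and Mao (2026).

Superpolynomial lower bounds for monotone span programs are due to Babai, Gál and Wigderson (1999) and Gál (2001). Exponential bounds are due to Robere et al. (2016) and, over every field, Pitassi and Robere (2018). These are worst-case bounds, based on or subsumed by the rank measure of Razborov (1990). We know of no earlier superpolynomial bound for separating planted cliques from Erdős–Rényi graphs in this model.

For monotone *circuits*, bounds of that kind were proved by Rossman (2014) and Błasiok and Meierhöfer (2025). They do not transfer, since span programs can be superpolynomially smaller than monotone circuits (Babai et al., 1999).

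Our proof does not use the rank measure. It borrows approximation by small cliques from Razborov (1985) and the addition of a sparse random graph from Rossman (2014). Lemma A.2 uses the planting argument by which Mossel et al. (2022) proved the spread lemma of Alweiss et al. (2021). The new ingredient is a pair of operations that repeatedly lower the dimension of a program.

**Notation.** All graphs have vertex set $[d]$. For $A\subseteq[d]$, the graph $K_A$ has as edges all pairs inside $A$. We write $G(d,p)$ for the Erdős–Rényi graph. Matrices are indexed by unordered pairs of distinct vertices. Inequalities between matrices, and shifts by scalars, are entrywise.

## 2. Background

### 2.1. Structure Detection in the Ising Model

Let $\mathcal E$ be a family of edge sets. Each $S\in\mathcal E$ has a set $V(S)$ of exactly $s\ge2$ endpoints. The simple zero-field ferromagnet on $S$ is
$$\mathbb P_S(x)\propto\exp\Big(\theta\sum_{uv\in S}x_ux_v\Big),\qquad x\in\{\pm1\}^d .$$
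The null $\mathbb P_0$ is uniform. As in the lower bound of Jin et al., we assume throughout that $0<\theta<1/(4s)$.

Given independent samples $X_1,\dots,X_n$, a test receives the matrix
$$Y_{uv}=R_{uv}+\sigma Z_{uv},\qquad R_{uv}=\frac1{\sqrt n}\sum_{i=1}^nX_{iu}X_{iv}.$$
Here the $Z_{uv}$ are independent standard Gaussians and $\sigma>0$ is a fixed constant, as small as desired.

For a nondecreasing test $\psi$ and a tolerance $\eta\in(0,1]$, define
$$\mathcal R_\eta(\psi)=\mathbb P_0[\psi(Y+\eta)=1]+\max_{S\in\mathcal E}\mathbb P_S[\psi(Y-\eta)=0].$$
This is the worst-case risk when each entry of $Y$ may be changed by at most $\eta$. For comparison, the oracle of Jin et al. may change each entry by order $\sqrt{\log d}$ in these units.

### 2.2. Vertex Overlap Ratio

**Definition 2.1.** A distribution $\mu$ on subsets of $[d]$ has *overlap ratio at least $\zeta$* if independent $A,A'\sim\mu$ satisfy
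$$\mathbb P(|A\cap A'|=j)\le\zeta^{-j}\qquad\text{for all }j\ge1. \tag{1}$$
For a family $\mathcal E$, we take $\mu$ to be the law of $V(S)$ for uniform $S\in\mathcal E$.

Jin et al. require the number of structures at overlap $j$ to fall by a factor $\zeta$ whenever $j$ increases by one. That requirement implies (1).

For a uniform $s$-set, the probability in (1) is at most $\binom sj(s/d)^j$. So $\zeta=d/s^2$ is admissible for the family of all copies of any graph on $s$ vertices. This includes cliques, nearest neighbor graphs and perfect matchings.

### 2.3. Span Tests

**Definition 2.2.** A *span test* of dimension $N$ and width $w$ consists of:

- an $N$-dimensional vector space $W$ over some field, and a target $t\in W$;
- for each $U\subseteq[d]$ with $2\le|U|\le w$, a subspace $F_U(Y)\subseteq W$ that depends only on the entries of $Y$ inside $U$ and is nondecreasing in them.

Its output is $\psi(Y)=1$ if and only if $t\in\sum_UF_U(Y)$.

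If vectors encode linear equations and $t$ encodes $0=1$, this is the inconsistency test of Section 1. On adjacency matrices, span tests of width two are the monotone span programs. The usual size of a program is its number of generating vectors. After restricting $W$ to the span of these vectors and $t$, the size is at least $N-1$. Lower bounds on dimension therefore imply lower bounds on size.

Span tests are closed under AND and OR, and dimensions at most add. For AND, use the target $(t_1,t_2)$ in $W_1\oplus W_2$. For OR, take the quotient of $W_1\oplus W_2$ that identifies $t_1$ with $t_2$.

## 3. Main Results

### 3.1. Computational Lower Bounds

Given matrices $Y^-\le Y^+$ and a graph $H$, let $Y[H]$ agree with $Y^+$ on the edges of $H$ and with $Y^-$ elsewhere.

**Theorem 3.1 (General lower bound).** Let $\mu$ have overlap ratio at least $\zeta$. Let the integer $k\ge2$ and the density $p\in(0,1/2]$ satisfy
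$$(k/p)^{8k^2}\le\zeta. \tag{2}$$
Let $\psi$ be a span test, over any field, of width at most $k$ and dimension at most $\zeta^{k/4}$. Then for all $Y^-\le Y^+$,
$$\mathbb P_{A\sim\mu}\big[\psi(Y[K_A])=1\big]\le\mathbb P_{G\sim G(d,p)}\big[\psi(Y[G])=1\big]+\zeta^{-1/16}.$$

The proof is in Appendix A and alternates two operations. The first spends a few random edges to make the total number of generators comparable to the dimension. The second uses the overlap ratio to move the computation into the span of the generators that touch a small random vertex set. Together they divide the dimension by about $\zeta^{1/4}$ and lose almost no accepted structure. After $k$ rounds the program is too small to accept many structures, unless it accepts everything.

**Corollary 3.2 (Planted clique).** Fix $\varepsilon\in(0,1/2)$ and let $d$ be large. Let $A$ be a uniform $s$-set with $s\le d^{1/2-\varepsilon}$, or any random set with overlap ratio at least $d^{2\varepsilon}$. Let $1/\log d\le p\le1/2$ and $0\le p_0\le1-p$. Suppose that a monotone span program satisfies
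$$\mathbb P[\text{accept }G(d,p_0)\cup K_A]-\mathbb P[\text{accept }G(d,p_0+p)]>d^{-\varepsilon/8}.$$
Then its dimension is at least $d^{c\sqrt{\log d/\log\log d}}$, where $c=c(\varepsilon)>0$.

*Proof.* Take $\zeta=d^{2\varepsilon}$ and $k=\lfloor\sqrt{\varepsilon\log d/(8\log\log d)}\rfloor$. Then (2) holds, because $\log(k/p)\le2\log\log d$. Apply Theorem 3.1 with $Y^-$ the adjacency matrix of $G(d,p_0)$ and $Y^+$ the all-ones matrix, and average over $Y^-$. The union of $G(d,p_0)$ and $G(d,p)$ is stochastically dominated by $G(d,p_0+p)$. Hence the dimension exceeds $\zeta^{k/4}$. ∎

The case $p_0=0$, $p=1/2$ is the statement in the abstract. Exhaustive search for cliques of logarithmic size gives programs of size $d^{O(\log d)}$.

**Theorem 3.3 (Ising structures).** Fix $c,\sigma>0$ and let $d\to\infty$. Suppose that $\mathcal E$ has overlap ratio at least $d^c$, that $n\ge d^c$, and that $\eta=d^{-o(1)}$. If $n\theta^2=o(\log d)$, then every sequence of span tests of bounded width and dimension $d^{O(1)}$ satisfies
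$$\liminf_{d\to\infty}\mathcal R_\eta(\psi)\ge1 .$$

The proof is in Appendix B.

### 3.2. Upper Bounds

The next theorem shows that the rate in Theorem 3.3 is attained, and that for cliques the obstruction is computational. In this subsection $C$ depends only on $\sigma$, and $\eta\in(0,1]$ is arbitrary.

**Theorem 3.4.** Let $d\to\infty$.

1. For any $\mathcal E$, if $n\theta^2\ge C\log d$, a span test of width two and dimension one has $\mathcal R_\eta\to0$.
2. If $\mathcal E$ consists of cliques with $s\ge\log d$, and $n\theta^2\to\infty$, exhaustive search has $\mathcal R_\eta\to0$.

We next show that condition (1) cannot be truncated.

**Theorem 3.5.** Let $q$ be prime and $2\le K\le q$. Put $d=2q^3$, $s=2q$ and $\zeta=\sqrt q$. There is an explicit family of $s$-cliques such that:

1. $\mathbb P(|A\cap A'|\ge j)\le\zeta^{-j}$ for all $j\le2K$;
2. if $n\theta^2\ge C\log(K\log d)$, a span test over $\mathbb F_q$ of width two and dimension at most $d^2$ has $\mathcal R_\eta\to0$ as $q\to\infty$.

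Both theorems are proved in Appendix C.

**Remark 3.6.** With $K=\lceil\log d\rceil$, this test succeeds at $n\theta^2=O(\log\log d)$. Yet the oracle lower bound still holds for the family.

To see this, fix a query budget $T=d^a$. Any subfamily of relative size at least $1/(2T)$ has mean squared overlap at most $j^2+4T^2s^2\zeta^{-j}$, which is $O(1)$ for a large constant $j$. By Lemmas A.2 and A.3 of Jin et al., a single query can separate such a subfamily from the null in a common direction only if $n\theta^2\gtrsim\log d$. Their Lemma A.1 then rules out $T$-query algorithms when $n\theta^2=o(\log d)$. So span tests can be stronger than oracle algorithms in this very model.

## 4. Conclusion

The vertex overlap ratio limits monotone linear-algebraic tests as well as oracle algorithms, and the former use more of the condition than the latter.

Our results have three limitations.

- The exponent $\sqrt{\log d/\log\log d}$ does not match the exponent $\log d$ of exhaustive search.
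- We need a small slack between the hypotheses, namely $p$ in Corollary 3.2 and the perturbations $\sigma,\eta$ in Theorem 3.3. We do not treat zero slack.
- The tests are monotone. Removing this restriction from Corollary 3.2 would imply superpolynomial lower bounds for general Boolean formulas.

# Appendix

## A. Proof of Theorem 3.1: General Lower Bound

Call a set $U\subseteq[d]$ a *face* if $2\le|U|\le k$. A *program* $\mathcal L$ consists of a space $W$, a target $t\in W$, a subspace $L_\emptyset$, and a subspace $L_U$ for each face $U$. For a graph $H$, put
$$\mathcal L(H)=L_\emptyset+\sum_{\text{faces }U\text{ that are cliques of }H}L_U .$$
The program *accepts* $H$ if $t\in\mathcal L(H)$. We track three quantities:
$$\dim\mathcal L=\dim W,\qquad \operatorname{size}\mathcal L=\sum_{\text{faces }U}\dim L_U,\qquad \operatorname{mass}\mathcal L=\mu\{A:\mathcal L\text{ accepts }K_A\}.$$

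The first lemma bounds the size in terms of the dimension.

**Lemma A.1.** Let $\dim\mathcal L=N$, and let $G_2,\dots,G_k$ be independent copies of $G(d,\rho)$. There is a program $\mathcal L'$, depending on these graphs and having the same space and target as $\mathcal L$, such that
$$\mathcal L(H)\subseteq\mathcal L'(H)\subseteq\mathcal L(H\cup G_2\cup\dots\cup G_k)\quad\text{for every }H,$$
and $\mathbb E\operatorname{size}\mathcal L'\le kN\rho^{-\binom k2}$.

*Proof.* We process the levels $j=k,k-1,\dots,2$ in this order, using $G=G_j$ at level $j$. Condition on the graphs already used, and write $L_U$ for the current subspaces. For a $j$-set $U$ and a graph $H$, define
$$Q_U(H)=\sum_{\substack{U'\ne U\\U'\text{ a }j\text{-clique of }H}}L_{U'},\qquad \varphi_U(H)=\dim L_U-\dim\big(L_U\cap Q_U(H)\big).$$
We make two changes.

- For $|U|=j$, let $\tilde L_U$ be a complement of $L_U\cap Q_U(G\cup K_U)$ in $L_U$.
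- For $T=\emptyset$, and for faces $T$ with $|T|<j$, let $\tilde L_T$ be the sum of $L_T$ and all $L_{U'}$ with $U'$ a $j$-clique of $G\cup K_T$.

Higher levels stay as they are. By construction, $\tilde{\mathcal L}(H)\subseteq\mathcal L(H\cup G)$.

For the other inclusion, let $U$ be a $j$-clique of $H$, and let $U'\ne U$ be a $j$-clique of $G\cup K_U$. The set $T=U\cap U'$ is a clique of $H$ with $|T|<j$, and $U'$ is a clique of $G\cup K_T$. Thus $L_{U'}\subseteq\tilde L_T$, where we replace $T$ by $\emptyset$ if $|T|\le1$. It follows that
$$L_U\subseteq\tilde L_U+Q_U(G\cup K_U)\subseteq\tilde{\mathcal L}(H).$$
Hence $\mathcal L(H)\subseteq\tilde{\mathcal L}(H)$.

To bound the size, add the subspaces of the $j$-cliques of $G$ one at a time. Adding $L_U$ raises the dimension by at least $\varphi_U(G)$, so these numbers sum to at most $N$. Also, conditionally on $U$ being a clique, $G$ has the law of $G\cup K_U$. Therefore
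$$N\ge\mathbb E\sum_{U\text{ a }j\text{-clique of }G}\varphi_U(G)=\rho^{\binom j2}\sum_{|U|=j}\mathbb E\,\varphi_U(G\cup K_U)=\rho^{\binom j2}\,\mathbb E\sum_{|U|=j}\dim\tilde L_U .$$
Later steps do not change level $j$. Summing over $j$ completes the proof. ∎

From now on, let $\beta=\zeta^{-1/2}$, and let $B$ contain each vertex independently with probability $\beta$. Note that (2) implies $\zeta\ge4$. The next lemma is the main use of the overlap ratio.

**Lemma A.2.** Let $a$ map subsets of $[d]$ into a vector space of dimension $M\le\zeta^{(k+1)/4}$. Let $A\sim\mu$ be independent of $B$. With probability at least $1-4\zeta^{-1/4}$,
$$a(A)\in\operatorname{span}\{a(A'):A'\subseteq A\cup B,\ |A'\cap A|\le k\}. \tag{3}$$

*Proof.* Let $D=A\cup B$, and let $\nu$ be the law of $B$. The joint probability mass function of $(A,D)$ is
$$\mu(A)\,\beta^{-|A|}\,\mathbf 1\{A\subseteq D\}\,\nu(D).$$
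So $D$ has mass function $\Lambda(D)\nu(D)$, where $\Lambda(D)=\sum_{A\subseteq D}\mu(A)\beta^{-|A|}$. Put $\epsilon=\zeta^{-1/4}$. Then $\mathbb P(\Lambda(D)<\epsilon)\le\epsilon$.

Let $m=\lfloor M/\epsilon\rfloor$. Given $D$, draw $A_1,\dots,A_m$ from the conditional law of $A$, independently of each other and of $A$. All these sets lie in $D$, and $A,A_1,\dots,A_m$ are exchangeable. Among any $m+1$ vectors in dimension $M$, at most $M$ lie outside the span of the others. Hence
$$\mathbb P\big(a(A)\notin\operatorname{span}\{a(A_1),\dots,a(A_m)\}\big)\le\frac M{m+1}\le\epsilon .$$

It remains to control the overlaps. We have $\nu\{D:D\supseteq A\cup A'\}=\beta^{|A\cup A'|}$. So for each $i$, by (1),
$$\mathbb P\big(|A\cap A_i|>k,\ \Lambda(D)\ge\epsilon\big)\le\frac1\epsilon\sum_{|A\cap A'|>k}\mu(A)\mu(A')\beta^{-|A\cap A'|}\le\frac1\epsilon\sum_{j>k}\zeta^{-j/2}\le\frac2\epsilon\,\zeta^{-(k+1)/2}.$$
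By a union bound, (3) fails with probability at most $2\epsilon+2M\epsilon^{-2}\zeta^{-(k+1)/2}$. Since $k\ge2$, this is at most $4\zeta^{-1/4}$. ∎

We can now bound the dimension in terms of the size, with a gain.

**Lemma A.3.** Suppose that $\operatorname{size}\mathcal L=M\le\zeta^{(k+1)/4}$. There is a program $\mathcal L'$ that accepts only graphs accepted by $\mathcal L$ and satisfies
$$\dim\mathcal L'\le1+3k\zeta^{-1/2}M,\qquad \operatorname{mass}\mathcal L'\ge\operatorname{mass}\mathcal L-12\zeta^{-1/4}.$$

*Proof.* Passing to $W/L_\emptyset$ preserves acceptance and does not increase the size. So assume $L_\emptyset=0$.

For each $A$ such that $K_A$ is accepted, fix a representation
$$t=\sum_Ua_U(A),\qquad a_U(A)\in L_U,\qquad a_U(A)=0\ \text{ unless }U\subseteq A .$$
Put $a(A)=(a_U(A))_U$, an element of the external direct sum $\bigoplus_UL_U$. This space has dimension at most $M$. For all other $A$, put $a(A)=0$.

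A face meets $B$ with probability at most $k\beta$. By Lemma A.2 and two applications of Markov's inequality, we can fix a set $B$ such that
$$\sum_{U\cap B\ne\emptyset}\dim L_U\le3k\beta M\qquad\text{and}\qquad\mu\{A:\text{(3) fails}\}\le12\zeta^{-1/4}.$$
Define $\mathcal L'$ with the same target $t$, with $L'_\emptyset=0$, and with
$$W'=\operatorname{span}\{t\}+\sum_{U\cap B\ne\emptyset}L_U,\qquad L'_T=W'\cap\sum_{U\subseteq T}L_U\quad\text{for each face }T.$$
The dimension bound holds, and $\mathcal L'(H)\subseteq\mathcal L(H)$ for every $H$.

It remains to show that $\mathcal L'$ accepts $K_A$ whenever $\mathcal L$ does and (3) holds. Write $a(A)=\sum_ic_i\,a(A_i)$ as in (3). After discarding zero terms, each $K_{A_i}$ is accepted by $\mathcal L$. Put $T_i=A_i\cap A$, so that $|T_i|\le k$, and consider
$$w_i=\sum_{U\cap B=\emptyset}a_U(A_i)=t-\sum_{U\cap B\ne\emptyset}a_U(A_i).$$
Every face that contributes to the first sum lies in $A_i\setminus B\subseteq T_i$. The second expression lies in $W'$. Hence $w_i\in L'_{T_i}$ if $T_i$ is a face, and $w_i=0$ otherwise. In both cases $w_i\in\mathcal L'(K_A)$.

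Now use the identity $a(A)=\sum_ic_i\,a(A_i)$ in the coordinates $U$ that are disjoint from $B$. This gives
$$t=\sum_{U\cap B\ne\emptyset}a_U(A)+\sum_ic_iw_i .$$
For $U$ meeting $B$ we have $L_U\subseteq L'_U$, so the first sum also lies in $\mathcal L'(K_A)$. Thus $\mathcal L'$ accepts $K_A$. ∎

*Proof of Theorem 3.1.* Define $\mathcal L_0$ by $L_T=\sum_UF_U(Y[K_T])$, for $T$ a face or $T=\emptyset$. By monotonicity, if $\mathcal L_0$ accepts $H$, then $\psi(Y[H])=1$. Also $F_U(Y[K_A])=F_U(Y[K_{U\cap A}])$. So $\mathcal L_0$ accepts $K_A$ whenever $\psi(Y[K_A])=1$, and
$$\operatorname{mass}\mathcal L_0=\mathbb P[\psi(Y[K_A])=1].$$

Put $\rho=p/k^2$ and $\Gamma=k\rho^{-\binom k2}$. Since $(k/p)^k\ge4k^2$, condition (2) gives
$$3k\Gamma\le3k^2(k/p)^{k(k-1)}\le\zeta^{1/8},\qquad \zeta^{1/16}\ge4k^2. \tag{4}$$
In particular $13k\zeta^{-1/4}\le\zeta^{-1/16}$. We may therefore assume $\operatorname{mass}\mathcal L_0>13k\zeta^{-1/4}$, since otherwise the theorem is immediate.

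Call an application of Lemma A.1 to a program of dimension $N$ *successful* if the new size is at most $\zeta^{1/4}N/(3k)$. By (4) and Markov's inequality, it fails with probability at most $\zeta^{-1/8}$.

A *round* applies Lemma A.1 with fresh random graphs, and then Lemma A.3. Suppose that $N\le\zeta^{k/4}$ and that the first step is successful. Then Lemma A.3 is applicable, and the new dimension is at most
$$1+\zeta^{-1/4}N\le\zeta^{k/4}.$$
The mass falls by at most $12\zeta^{-1/4}$ in the round.

Perform $k$ rounds, followed by one more application of Lemma A.1. With probability at least $1-(k+1)\zeta^{-1/8}\ge1-\zeta^{-1/16}$, all applications are successful. We work on this event. After the $k$ rounds the dimension is at most $1+(1-\zeta^{-1/4})^{-1}\le3$. So the final program $\mathcal L^*$ satisfies
$$\operatorname{size}\mathcal L^*\le\zeta^{1/4},\qquad\operatorname{mass}\mathcal L^*>\zeta^{-1/4}.$$

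We claim that $t\in L^*_\emptyset$. Otherwise, whenever $K_A$ is accepted, $A$ contains one of the at most $\zeta^{1/4}$ faces $U$ with $L^*_U\ne0$. For every face $U$, (1) gives
$$\mathbb P(U\subseteq A)^2\le\mathbb P(|A\cap A'|\ge2)\le2\zeta^{-2}.$$
The mass would then be at most $\sqrt2\,\zeta^{-3/4}<\zeta^{-1/4}$, a contradiction.

So $\mathcal L^*$ accepts the empty graph. Tracing back through Lemmas A.1 and A.3, the program $\mathcal L_0$ accepts the union of all the random graphs used. There are $(k+1)(k-1)<k^2$ of them, so their union is stochastically dominated by $G(d,p)$. Hence $\mathbb P[\psi(Y[G])=1]\ge1-\zeta^{-1/16}$, which proves the theorem. ∎

## B. Proof of Theorem 3.3: Lower Bound for Ising Structures

Put $\lambda=\frac43\theta\sqrt n$, so that $\lambda=o(\sqrt{\log d})$. Write $\mathbf 1_H$ for the adjacency matrix of $H$. We work under the assumptions of Theorem 3.3.

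The first lemma compares the alternative with a shifted null.

**Lemma B.1.** The matrix $R$ under $\mathbb P_S$ can be coupled with its counterpart $R'$ under $\mathbb P_0$ so that
$$R\le R'+\lambda\mathbf 1_{K_{V(S)}}+\eta$$
with probability $1-o(1)$, uniformly in $S\in\mathcal E$.

*Proof.* Let $X\sim\mathbb P_S$ be a single sample, and put $r_{uv}=\mathbb E[X_uX_v]\ge0$. By Fisher (1967), $r_{uv}$ is at most the sum of $(\tanh\theta)^{|\gamma|}$ over the self-avoiding paths $\gamma$ from $u$ to $v$ in $S$. Thus $r_{uv}=0$ unless $u,v\in V(S)$, and in that case
$$r_{uv}\le\sum_{\ell\ge1}s^{\ell-1}\theta^\ell\le\tfrac43\theta .$$
The local field $h_u=\theta\sum_{v:uv\in S}X_v$ therefore satisfies
$$\mathbb Eh_u^2\le\theta^2\big(s+\tfrac43s^2\theta\big)\le\tfrac43\theta^2s .$$

Generate the spins in order, and put
$$m_u=\mathbb E[X_u\mid X_v,\,v<u]=\mathbb E[\tanh h_u\mid X_v,\,v<u].$$
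Take independent uniform variables $\omega_u\in[0,1]$. Set $X_u=1$ if and only if $\omega_u\le(1+m_u)/2$, and set $X'_u=1$ if and only if $\omega_u\le1/2$. Then $X'\sim\mathbb P_0$, and
$$\mathbb P(X_u\ne X'_u)=\tfrac12\mathbb E|m_u|\le\tfrac12(\mathbb Eh_u^2)^{1/2}\le\theta\sqrt s .$$

The variable $X_uX_v-X'_uX'_v$ has mean $r_{uv}$ and variance at most $8\theta\sqrt s$, and it is within $3$ of its mean. Couple the $n$ samples independently. Bernstein's inequality gives
$$\mathbb P\big(R_{uv}-R'_{uv}>\sqrt n\,r_{uv}+\eta\big)\le\exp\Big(-\frac{\eta^2}{16\theta\sqrt s+2\eta/\sqrt n}\Big).$$
For large $d$ we have $\theta\sqrt s\le\sqrt\theta\le(\log d/n)^{1/4}$. So the right side is $\exp(-d^{\Omega(1)})$, and a union bound over pairs completes the proof. ∎

The second lemma absorbs a sparse random graph into the tolerance.

**Lemma B.2.** There is $p\in(0,1/2]$ with $p=d^{-o(1)}$ such that the following holds. Let $Z$ be a standard Gaussian matrix, and let $G\sim G(d,p)$ be independent of it. The matrix $\sigma Z+\lambda\mathbf 1_G$ can be coupled with a standard Gaussian matrix $Z'$ so that $\sigma Z+\lambda\mathbf 1_G\le\sigma Z'+\eta$ with probability $1-o(1)$.

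*Proof.* Put $\ell=\lambda/\sigma$, $h=\eta/\sigma$ and $b=3\sqrt{\log d}+h$. Define
$$\kappa=\exp\{(\ell+h)(b+\ell+h)\},\qquad p=\min\Big\{\frac12,\ \frac h{(1+\ell)\kappa}\Big\}.$$
Then $\kappa=d^{o(1)}$, and so $p=d^{-o(1)}$.

Let $\phi$ and $\bar\Phi$ be the Gaussian density and tail function. An entry of $Z+\ell\mathbf 1_G$ has tail function
$$\bar F(x)=\bar\Phi(x)+p\int_{x-\ell}^x\phi .$$
For $|x|\le b$, the values of $\phi$ on $[x-\ell-h,x]$ differ by a factor of at most $\kappa$. Since $p\ell\kappa\le h$, we get
$$\bar F(x)\le\bar\Phi(x)+\int_{x-h}^x\phi=\bar\Phi(x-h).$$

Realize each entry as $\bar F^{-1}(\bar\Phi(Z'_{uv}))$. By the last inequality, this is at most $Z'_{uv}+h$ whenever $|Z'_{uv}|\le3\sqrt{\log d}$. That condition holds for all pairs with probability $1-o(1)$. ∎

*Proof of Theorem 3.3.* Let $\zeta=d^c$. Choose a constant $k\ge2$ such that the width is at most $k$ and the dimension is at most $\zeta^{k/4}$. With $p$ from Lemma B.2, condition (2) holds for large $d$.

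Let $S$ be uniform in $\mathcal E$ and let $A=V(S)$. Let $Y'=R'+\sigma Z$ have the null law, independently of $S$. Then
$$\begin{aligned}
\frac1{|\mathcal E|}\sum_{S\in\mathcal E}\mathbb P_S[\psi(Y-\eta)=1]
&\le\mathbb P[\psi(Y'+\lambda\mathbf 1_{K_A})=1]+o(1)\\
&\le\mathbb P[\psi(Y'+\lambda\mathbf 1_G)=1]+o(1)\\
&\le\mathbb P_0[\psi(Y+\eta)=1]+o(1).
\end{aligned}$$
The first and third lines use monotonicity with Lemmas B.1 and B.2, respectively. The second line is Theorem 3.1, applied conditionally on $Y'$ with $Y^-=Y'$ and $Y^+=Y'+\lambda$. Rearranging gives $\mathcal R_\eta(\psi)\ge1-o(1)$. ∎

## C. Proof of the Upper Bounds

Put $\lambda_0=\sqrt n\tanh\theta\ge\theta\sqrt n/2$. In all cases below we may assume $\lambda_0\ge4$, so that $\eta\le\lambda_0/4$.

Deleting edges of a ferromagnet does not increase its correlations (Griffiths, 1967). Hence $\mathbb E_SY_{uv}\ge\lambda_0$ for $uv\in S$. Under either hypothesis, $Y_{uv}$ is sub-Gaussian about its mean with variance proxy $1+\sigma^2$. Define
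$$\delta=\exp\{-\lambda_0^2/(32(1+\sigma^2))\}.$$
Then
$$\mathbb P_0\big(Y_{uv}+\eta\ge\tfrac{\lambda_0}2\big)\le\delta\ \text{ for all }uv,\qquad \mathbb P_S\big(Y_{uv}-\eta<\tfrac{\lambda_0}2\big)\le\delta\ \text{ for }uv\in S. \tag{5}$$

### C.1. Proof of Theorem 3.4: Correlation Test and Exhaustive Search

For part 1, let $W$ be a line spanned by $t$. Put $F_{uv}(Y)=W$ if $Y_{uv}\ge\lambda_0/2$, and $F_{uv}(Y)=0$ otherwise. By (5), the risk is at most $d^2\delta$, which tends to zero when $C$ is large.

For part 2, output $1$ if the average of $Y_{uv}$ over the pairs of some $s$-set is at least $\lambda_0/2$. Under $\mathbb P_S$, the average over $V(S)$ has mean at least $\lambda_0$ and variance at most $1+\sigma^2$. The type II error therefore vanishes by Chebyshev's inequality.

Under $\mathbb P_0$, the average of $R_{uv}$ over a fixed $s$-set $A$ equals
$$\frac1{(s-1)\sqrt n}\sum_{i=1}^n\xi_i,\qquad\xi_i=\frac1s\Big(\sum_{u\in A}X_{iu}\Big)^2-1 .$$
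The $\xi_i$ are independent and centered, with uniformly bounded sub-exponential norm. Also $\sqrt n\ge\lambda_0/\theta\ge4s\lambda_0$. By Bernstein's inequality, this average exceeds $\lambda_0/8$ with probability at most $e^{-c'\lambda_0^2s^2}$, for a constant $c'=c'(\sigma)>0$. The Gaussian part obeys the same bound. So the type I error is at most $2d^se^{-c'\lambda_0^2s^2}$, which tends to zero. ∎

### C.2. Proof of Theorem 3.5: An Algebraic Test

The test uses polynomial interpolation on curves, in the spirit of Coppersmith and Sudan (2003).

**The family.** Identify the vertex set with $\mathbb F_q^3\times\{1,2\}$. For a pair $f=(f_1,f_2)$ of polynomials of degree less than $K$, let
$$A_f=\{(x,f_1(x),f_2(x)):x\in\mathbb F_q\}\times\{1,2\}.$$
Let $\mathcal E$ consist of the cliques on these sets.

For $i\le K$, two independent uniform choices of $f$ agree at $i$ given points with probability $q^{-2i}$. Taking $i=\lceil j/2\rceil$ gives
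$$\mathbb P(|A\cap A'|\ge j)\le\binom qiq^{-2i}\le\zeta^{-j},$$
which proves part 1.

**The test.** Let $T$ be the set of $z\in\mathbb F_q^3$ for which the input entry of the pair $\{(z,1),(z,2)\}$ is at least $\lambda_0/2$. Put
$$m=\lceil3\log_2q\rceil,\qquad g=\lfloor(q-1)/m\rfloor,\qquad D=\lfloor g/(2K)\rfloor .$$
Fix disjoint sets $I_1,\dots,I_m\subseteq\mathbb F_q$ of size $g$. Let $T_i$ consist of the points of $T$ whose first coordinate lies in $I_i$.

Let $e_z$ denote evaluation at $z$, viewed as a linear functional on trivariate polynomials of total degree at most $D$. Since $D<q$, these functionals span a space of dimension
$$r=\binom{D+3}3\ge\frac{q^3}{384K^3m^3},$$
where the inequality holds for large $q$.

The test outputs $1$ if some $z$ with first coordinate $0$ satisfies
$$e_z\in\operatorname{span}\{e_y:y\in T_i\}\qquad\text{for every }i\le m. \tag{6}$$
It is an OR of $q^2$ ANDs, each of $m$ span tests of dimension $r\le q^3$. Its dimension is therefore at most $q^5m\le d^2$.

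**Type II error.** Suppose that $A_f$ is planted. By (5) and Markov's inequality, with probability at least $1-2m\delta$, every $T_i$ contains at least $g/2$ points of the curve.

A polynomial of total degree at most $D$ restricts on the curve to a univariate polynomial of degree at most $D(K-1)<g/2$. So if it vanishes on $T_i$, it vanishes on the whole curve. Hence (6) holds for $z=(0,f_1(0),f_2(0))$.

**Type I error.** The pairs used by the test are disjoint. So under $\mathbb P_0$, the set $T$ contains each point independently, with a common probability that is at most $\delta$. Let
$$\overline T=\{z:e_z\in\operatorname{span}\{e_y:y\in T\}\}.$$

We use the closure bound $|\overline T|\le q^3|T|/r$ of Nie and Wang (2015), which has the following short proof. Fix a set $J$ of $r$ points whose functionals are linearly independent. Every translate of $J$ has the same property, and so contains at most $|T|$ points of $\overline T$. Averaging over all translates gives the bound.

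By translation invariance,
$$\mathbb P(z\in\overline T)=q^{-3}\,\mathbb E|\overline T|\le384K^3m^3\delta .$$
For large $C$, the hypothesis $n\theta^2\ge C\log(K\log d)$ makes this at most $1/2$. The sets $T_i\subseteq T$ are independent, so (6) holds for a given $z$ with probability at most $2^{-m}$. The total risk is thus at most
$$q^22^{-m}+2m\delta\le\frac1q+\frac1{m^2}\longrightarrow0 .$$
This proves part 2. ∎
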